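# A short proof of the star inequalities and their facets for Boolean logical pattern generation

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan and Ryoo showed that a set of stars in a graph of Boolean data, subject to a pairwise condition, allows McCormick inequalities for pattern generation to be merged into facet-defining multi-term inequalities. This note gives a short, self-contained proof. Their three families are written as one inequality, which is valid because a pattern covers at most one leaf of the stars. One list of tight solutions then replaces three separate facet proofs. This recovers the validity of all three families and the facet theorems for the first two, under the original hypotheses. The facet claim for the third family is false in general. When the observations in the stars agree in some attribute, as Yan and Ryoo assume, we determine exactly when it holds.

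**Keywords** Logical analysis of data · Pattern · 0–1 multilinear programming · Facet-defining inequalities · Star

## 1 Introduction

Logical Analysis of Data (LAD) classifies Boolean data by means of patterns, that is, conjunctions of literals that hold on some $+$ observations and on no $-$ observation [1]. Let $N=\{1,\dots,n\}$ index the attributes and $\mathcal N=\{1,\dots,2n\}$ the literals. Literal $n+j$ is the negation of literal $j$, and $j^c$ denotes the index complementary to $j\in\mathcal N$. Call $v\in\{0,1\}^{2n}$ a *point* if $v_j+v_{j^c}=1$ for all $j$. A dataset consists of two disjoint sets of points, $S^+$ and $S^-$.

A conjunction is encoded by the indicator vector $x\in\{0,1\}^{2n}$ of its literals, and it *covers* $v$ if $x\le v$. The pattern generation program of [7] maximizes the number of covered $+$ observations, plus a linear term, subject to covering no $-$ observation. Its standard linearization, strengthened by complementarity cuts, has the constraints

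$$x_j+x_{j^c}\le 1,\qquad j\in N, \tag{1}$$

$$\sum_{j:\,c_j=0}x_j\ge 1,\qquad c\in S^-, \tag{2}$$

$$y_u\le 1-x_j,\qquad u\in S^+,\ u_j=0. \tag{3}$$

Here (2) are the minimal cover inequalities [2] and (3) are the McCormick inequalities [3]. As in [8], $\mathscr I_{PG}$ denotes the set of $(x,y)$ in which $x$ is binary and satisfies (1) and (2), and $y_u=\prod_{j:\,u_j=0}(1-x_j)$ for $u\in S^+$.

Yan and Ryoo [8] strengthened (3) using stars formed by the data. Their main result, Theorems 3 and 4 of [8], states that a suitable set of stars gives a valid and facet-defining inequality involving all its leaves. Their Theorems 5 and 6 treat two companion families. Validity is proved in stages, for a pair of observations, an edge, a star and finally a set of stars. Each family then receives its own two-case facet proof.

This note proves validity in one step and uses one facet argument for all three families. No result of [8] is assumed. The argument also exposes a condition missing from the facet claim in Theorem 6 of [8], which we refute and correct.

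Several of the ideas have earlier sources. Graphs recording which pairs of observations one rule can cover were studied by Triantaphyllou and Soyster [6] and by Simeone et al. [5]. Summing mutually exclusive variables gives the clique inequalities studied by Padberg [4]. Yan and Ryoo themselves later developed clique inequalities for pattern generation [9,10], which is the closest subsequent work. We have not been able to consult the proofs in those two papers, so our detailed comparison is with [8]. We claim no novelty for the use of pairwise exclusion.

Section 2 contains the proofs, Sect. 3 gives the counterexample, and Sect. 4 concludes.

## 2 Main results

For a point $v$ and $j\in\mathcal N$, let $v^j$ be the neighboring point obtained by exchanging entries $j$ and $j^c$.

**Definition 1** A *star* consists of a *center* $c\in S^-$ and a nonempty set of *leaves* in $S^+$, each of the form $c^r$ with $r\in N$.

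The following is the hypothesis of Theorem 3 of [8]. We impose it only on distinct leaves, so stars may share a leaf, as they do in Sect. 3 of [8].

**Definition 2** A nonempty set of stars is *admissible* if, for any two distinct leaves $u=c^r$ and $v=d^s$ of stars with centers $c$ and $d$, where $r,s\in N$, neither of the following holds:

i) $r\ne s$, and $c$ and $d$ differ at both $r$ and $s$;

ii) $r=s$, and $c$ and $d$ agree at $r$.

Fix an admissible set of stars, with set of centers $C$ and set of leaves $\mathscr U$. The polytope studied in [8] is the convex hull of

$$\Xi:=\bigl\{(x,y)\in\{0,1\}^{2n}\times[0,1]^{\mathscr U}\ \bigm|\ (1),\ \ (2)\text{ for }c\in C,\ \ (3)\text{ for }u\in\mathscr U\bigr\}.$$

In words, (2) says that $x$ covers no center, and (3) says that $y_u>0$ only if $x$ covers $u$.

For $j\in\mathcal N$, let $\mathscr U_j:=\{u\in\mathscr U\mid u_j=0\}$. We study the single inequality

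$$x_j+\sum_{u\in\mathscr U_j}y_u\le 1. \tag{4}$$

### 2.1 Valid inequalities from a set of stars

**Theorem 1** *For an admissible set of stars, every solution in $\Xi$ has at most one nonzero $y_u$. Consequently, (4) is valid for $\Xi$ and for $\mathscr I_{PG}$, for every $j\in\mathcal N$.*

*Proof* Let $(x,y)\in\Xi$, and suppose that $x$ covers distinct leaves $u=c^r$ and $v=d^s$. Since $x$ covers $u$ but not $c$, it contains a literal of attribute $r$. Hence $u$ and $v$ agree at $r$, and by symmetry they agree at $s$. The centers $c=u^r$ and $d=v^s$ therefore differ at both $r$ and $s$ if $r\ne s$, and agree at $r$ if $r=s$. This contradicts admissibility.

So at most one $y_u$ is nonzero, and (4) reduces to an inequality in (3) or to $x_j\le1$. Finally, every solution in $\mathscr I_{PG}$ restricts to one in $\Xi$. □

### 2.2 Facets from a set of stars

**Theorem 2** *Consider an admissible set of stars and $j\in\mathcal N$. Suppose there is a leaf $u\in\mathscr U_j$ with $u^j\notin C$, and an index $t\in\mathcal N$, possibly $t=j$, at which $u$ and all centers are $0$. Then $\operatorname{conv}(\Xi)$ is full-dimensional and (4) defines a facet of it.*

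*Proof* Let $e_h$ and $f_v$ be the unit vectors of the variables $x_h$ and $y_v$, and identify $x$ with $(x,0)$. Let $L$ be the linear span of the solutions in $\Xi$ that are tight for (4). The solution $(u,0)$ is not tight, so both claims follow once $L$ contains every unit vector. Write $\wedge$ for the componentwise minimum. To check feasibility below, note that a point $v$ covers only itself, and $v\wedge v^h$ covers only $v$ and $v^h$.

Let $p$ be the point obtained from $u$ by making literals $j$ and $t$ true. This is possible because $u_j=u_t=0$ implies $t\ne j^c$. Neither $p$ nor any $p^h$ with $h\notin\{j,j^c\}$ is a center, since each of these points has entry $1$ at $t$ or equals $u^j$. Thus all vectors in the left column below are tight solutions. Each row, together with the rows above it, puts the vectors in its right column into $L$ by subtraction.

| Tight solutions | Unit vectors obtained |
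|---|---|
| $p,\ \ p^h,\ \ p\wedge p^h$ for $h\notin\{j,j^c\}$ | $e_h,\ e_{h^c}$ |
| $p$ | $e_j$ |
| $u+f_u,\ \ (u\wedge u^j)+f_u$ | $e_{j^c}$ |
| $v+f_v$ for $v\in\mathscr U$ | $f_v$ |

These are all the unit vectors. □

It remains to read off the statements of [8]. Let $\mathfrak J$ be the set of indices in $\mathcal N$ at which all centers and all leaves are $0$. Let $\Delta_\otimes$ be the set of attributes at which some leaf differs from the center of its star, and $\Delta_\odot$ the set of attributes at which two centers differ.

**Corollary 1** (Theorems 3–5 of [8]) *Consider an admissible set of stars.*

*(a) For $j\in\mathfrak J$, the inequality $\sum_{u\in\mathscr U}y_u\le1-x_j$ is valid for $\mathscr I_{PG}$ and defines a facet of $\operatorname{conv}(\Xi)$.*

*(b) Suppose there are at least two stars or at least two leaves. For $\iota\in\Delta_\otimes\setminus\Delta_\odot$, let $j\in\{\iota,\iota^c\}$ be the index at which the centers are $0$, and let $w$ be a leaf that differs from its center at $\iota$. Then $\sum_{u\in\mathscr U\setminus\{w\}}y_u\le1-x_j$ is valid for $\mathscr I_{PG}$ and defines a facet of $\operatorname{conv}(\Xi)$.*

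*Proof* In (a), $\mathscr U_j=\mathscr U\neq\emptyset$. In (b), a second leaf with entry $1$ at $j$ would satisfy ii) together with $w$, so $\mathscr U_j=\mathscr U\setminus\{w\}$. This set is nonempty, for otherwise the only star would have center $w^\iota$ and the single leaf $w$. In both parts the inequality is (4), and all centers are $0$ at $j$. Apply Theorem 1, and Theorem 2 with $t=j$ and any $u\in\mathscr U_j$. □

**Remark 1** A single star is always admissible, because then $c=d$ and distinct leaves have $r\ne s$. Corollary 1 therefore also gives the single-star results, Theorems 1 and 2 and Corollary 1 of [8]. Their assertions of dominance over (3) follow from $y\ge0$.

Theorem 6 of [8] concerns (4) for $j\in\{\iota,\iota^c\}$ with $\iota\in\Delta_\odot$. The assumption $\mathfrak J\neq\emptyset$ is inherited there from Theorem 3 of [8] and is used in the proof. Validity follows from Theorem 1 above. The facet claim must be replaced by the following criterion.

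**Corollary 2** *Consider an admissible set of stars with $\mathfrak J\ne\emptyset$, and any $j\in\mathcal N$. Then (4) defines a facet of $\operatorname{conv}(\Xi)$ if and only if $u^j\notin C$ for some $u\in\mathscr U_j$.*

*Proof* Sufficiency is Theorem 2 with $t\in\mathfrak J$.

Conversely, suppose that $u^j\in C$ for all $u\in\mathscr U_j$. A tight solution with $x_j=0$ covers some $u\in\mathscr U_j$ but not $u^j$, so it has $x_{j^c}=1$. By (1), every tight solution therefore lies on the hyperplane $x_j+x_{j^c}=1$, which differs from that of (4). The face thus has codimension at least two in the ambient space. It is not a facet, since $\operatorname{conv}(\Xi)$ is full-dimensional by Theorem 2 applied to an index in $\mathfrak J$. □

**Remark 2** Two steps above have counterparts in [8]. Lemma 1 of [8] expresses the fact that covering a leaf forces the literal separating it from its center. The facet proofs of [8] also vary $x_{j^c}$ while keeping $y_u=1$, as the third row of our table does. That step requires $u^j\notin C$. The requirement holds automatically for the first two families, but it is not checked for the third.

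## 3 Illustrative example: the facet condition is needed

Let $n=4$, and list each observation by its four original attributes:

| Star | Center ($-$) | Leaf ($+$) |
|---|---|---|
| 1 | $c=0000$ | $u=1000$ |
| 2 | $d=1110$ | $v=0110$ |

Both stars are maximal. They have one leaf each, as do two of the stars in Sect. 3 of [8]. Here $r=s=1$ and the centers differ at attribute $1$, so the set is admissible. Moreover, $\mathfrak J=\{4\}$ and $\Delta_\odot=\{1,2,3\}$. For $\iota=1$, Theorem 6 of [8] asserts that

$$y_v\le1-x_1\qquad\text{and}\qquad y_u\le1-x_5$$

define facets. However, $\mathscr U_1=\{v\}$ with $v^1=d$, and $\mathscr U_5=\{u\}$ with $u^5=c$. By Corollary 2, neither inequality defines a facet. Indeed, they are obtained by adding $x_1+x_5\le1$ to the valid inequalities $y_v\le x_5$ and $y_u\le x_1$, respectively.

## 4 Conclusion

For an admissible set of stars, the multi-term inequalities of [8] are valid because no pattern covers two leaves. Their facet property, where Theorem 2 applies, is witnessed by conjunctions that cover just one point or two neighboring points. These two observations prove Theorems 1–5 of [8] under the original hypotheses. For $\mathfrak J\neq\emptyset$, they also give the exact form of Theorem 6 of [8]. The correction concerns only which inequalities define facets, and does not affect their validity.
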